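# An elementary proof of the error bound for two-step learning of conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step approach learns a conditional expected shortfall (ES) by least squares, from responses built on a given value-at-risk (VaR) estimator. Nguyen (2020, Theorem 3.7) bounds its error over a finite hypothesis space by means of Rademacher complexity and Hoeffding's inequality. We prove this bound from first principles, with its stated constants and confidence level. The probabilistic part comes down to checking one inequality at the four corners of a square. The argument also removes the Rademacher term and improves the statistical term from order $n^{-1/4}$ to order $n^{-1/2}$. As complements, we recover the companion bound for infinite hypothesis spaces and examine what happens when both steps use the same sample.

**Keywords:** *Value-at-Risk, Expected Shortfall, Empirical risk minimization, Chernoff bound.*

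## 1 Introduction

Capital and margin calculations require the VaR and ES of a future loss, conditional on current risk factors. The representation of Rockafellar & Uryasev (2000) turns the ES into a conditional expectation once the VaR is known. One can therefore estimate the VaR first and obtain the ES by regression. The main theoretical result of Nguyen (2020) is a non-asymptotic error bound for this second step.

Our objective is to prove that bound with as little machinery as possible. Two choices make the proof short: (i) we compare each hypothesis directly with the best one, so that no uniform deviation bound is needed, and (ii) we work with norms rather than squared norms, a scale on which this comparison has a closed form.

### 1.1 Training Paradigm

Let $X\in\mathbb R^d$ be a vector of risk factors and $Y$ an integrable real loss. The sample $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of i.i.d. copies of $(X,Y)$. For a function $h$ of $(X,Y)$, we write $\|h\|=(\mathrm E\,h^2)^{1/2}\in[0,\infty]$, and $\|h\|_\infty$ for the essential supremum of $|h|$. If $h$ is learned from data, the data are held fixed in these norms.

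The hypothesis space $\mathcal G$ is a fixed nonempty set of measurable functions $\mathbb R^d\to\mathbb R$. With independent uniform signs $U_i$, its empirical Rademacher complexity is

$$\hat{\mathcal R}=\mathrm E_U\Big[\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^nU_i\,g(X_i)\Big].$$

It is nonnegative, since each sum has mean zero. Throughout, $\epsilon,\delta\in(0,1)$.

### 1.2 Outline and Contributions

Section 2 recalls the estimator, the bound to be proved and the earlier work. Section 3 contains the proof, and Section 4 concludes. The appendix is used only for the complements.

The main contribution is the proof of Theorem 3.3, which implies Theorem 3.7 of Nguyen (2020). It uses only the Jensen, Markov, Cauchy–Schwarz and triangle inequalities and a union bound.

## 2 Conditional Value-at-risk and Expected Shortfall

### 2.1 Definition and Functional Representation

Suppose that the conditional distribution function of $Y$ given $X$ is continuous. The conditional VaR and ES at level $1-\epsilon$ are

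$$q(X)=\min\{v:\mathrm P(Y\le v\mid X)=1-\epsilon\},\qquad s(X)=\epsilon^{-1}\mathrm E\big[Y\mathbb 1_{\{Y\ge q(X)\}}\mid X\big].$$

Set

$$\ell(y,v)=\epsilon^{-1}(y-v)^++v,\qquad Z=\ell(Y,q(X)).$$

Since $\mathrm P(Y\ge q(X)\mid X)=\epsilon$, we have the Rockafellar–Uryasev identity

$$s(X)=\mathrm E[Z\mid X].\tag{1}$$

No other property of $q$ and $s$ enters the bounds below.

### 2.2 The Two-step Approach

Given a VaR estimator $\hat q$, let $\hat Z=\ell(Y,\hat q(X))$. The ES estimator is any measurable choice of

$$\hat s\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \sum_{i=1}^n\big(\ell(Y_i,\hat q(X_i))-g(X_i)\big)^2.\tag{2}$$

The function $\ell(y,\cdot)$ is continuous and piecewise linear, with slopes $1-\epsilon^{-1}$ and $1$. Hence

$$|Z-\hat Z|\le\epsilon^{-1}|q(X)-\hat q(X)|.\tag{3}$$

For finite $\mathcal G$, put $T=\max_{g\in\mathcal G}\|\hat Z-g\|_\infty$. Theorem 3.7 of Nguyen (2020) asserts that, with probability at least $1-\delta$,

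$$\begin{aligned}\|s-\hat s\|\le{}&\inf_{g\in\mathcal G}\|q-g\|+2(1+\epsilon^{-1})\|q-\hat q\|+\epsilon^{-1}\|(Y-q)^+\|\\&+\sqrt{4T\hat{\mathcal R}+T^2\sqrt{\frac{\log|\mathcal G|+\log(1/\delta)}{2n}}+3T^2\sqrt{\frac{\log(2/\delta)}{2n}}}.\end{aligned}\tag{4}$$

**Remark 2.1.** That theorem takes $\hat q$ as given, and its proof treats the responses $\ell(Y_i,\hat q(X_i))$ as i.i.d. Accordingly, $\hat q$ is here a fixed measurable function. By conditioning, this covers any estimator trained independently of $\mathcal D_n$. Display (14) of Nguyen (2020), however, writes both steps with one sample. Appendix 5.2 shows that (4) is false in general under that reading, and proves a substitute.

### 2.3 Overview of Earlier Work

The only previous derivation of (4) that we know is the original one. It uses a Rademacher regression bound (Mohri et al. 2018), which rests on McDiarmid's inequality, symmetrization and Talagrand's contraction lemma. It then applies Hoeffding's inequality and a union bound. Two of its steps need repair: display (31) applies the triangle inequality to squared norms, and two events of probability $1-\delta$ are combined without adjusting $\delta$.

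Later work establishes different bounds. Barrera et al. (2022) analyze the regression of ES minus VaR through Rademacher and Vapnik–Chervonenkis estimates. He et al. (2022) and Yu et al. (2025) obtain convergence rates for linear models and neural networks, under structural assumptions.

Our Lemma 3.1 rearranges the deterministic steps of Nguyen (2020). Lemma 3.2 uses the method of Chernoff (1952) and the convexity device of Hoeffding (1963). Its exponent, a squared difference of square roots, goes back to Okamoto (1959) for binomial tails, and is known for comparing two vote counts (see e.g. Aeeneh et al. 2023). Up to constants, risk bounds of the form (7) below are known as optimistic rates (see e.g. Srebro et al. 2010). We claim none of these ideas as new. Our observation is that one such comparison gives all of (4), constants included.

One could also combine Lemma 3.1 with the textbook finite-class argument based on Hoeffding's inequality. The proof of that inequality begins with the same two steps as Lemma 3.2, namely convexity and Markov's inequality. It then needs a second-order estimate of a logarithmic moment generating function, and the textbook argument applies it to both tails. The proof below stops after the first two steps, and gives order $n^{-1/2}$ where that route gives $n^{-1/4}$.

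## 3 Convergence Analysis for the Two-step Approach

We abbreviate

$$A=\inf_{g\in\mathcal G}\|q-g\|+2\epsilon^{-1}\|q-\hat q\|+\epsilon^{-1}\|(Y-q)^+\|,\tag{5}$$

which is at most the sum of the first three terms on the right of (4).

### 3.1 Two inequalities

**Lemma 3.1.** *If a function $h$ of $X$ satisfies $\|\hat Z-h\|\le\inf_{g\in\mathcal G}\|\hat Z-g\|+\eta$, then $\|s-h\|\le A+\eta$.*

*Proof.* By (1) and Jensen's inequality, $\|s-h\|\le\|Z-h\|$. For every $g\in\mathcal G$, the triangle inequality and the hypothesis give

$$\|Z-h\|\le\|Z-\hat Z\|+\|\hat Z-g\|+\eta\le2\|Z-\hat Z\|+\|Z-q\|+\|q-g\|+\eta.$$

Use (3) and $Z-q=\epsilon^{-1}(Y-q)^+$, and take the infimum over $g$. □

**Lemma 3.2.** *Let $(V_i,W_i)$, $1\le i\le n$, be i.i.d. copies of a random pair $(V,W)\in[0,1]^2$, whose coordinates may be dependent. If $a=\sqrt{\mathrm EV}$ exceeds $b=\sqrt{\mathrm EW}$, then*

$$\mathrm P\Big[\sum_{i=1}^nV_i\le\sum_{i=1}^nW_i\Big]\le\big(1-(a-b)^2\big)^n.$$

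*Proof.* For $0<t\le1$ and $(v,w)\in[0,1]^2$,

$$t^{\,v-w}\le1+(t-1)v+(t^{-1}-1)w.\tag{6}$$

Indeed, the left side is convex in $(v,w)$ and the right side is affine, so it suffices to check the four corners. Three give equality, and $(1,1)$ gives $2\le t+t^{-1}$.

On the event considered, $\prod_it^{V_i-W_i}\ge1$. By Markov's inequality, independence and (6), its probability is at most

$$\big(1+(t-1)a^2+(t^{-1}-1)b^2\big)^n.$$

Take $t=b/a$, or let $t\downarrow0$ if $b=0$. □

### 3.2 The approximation error of $\hat s$

Let $\mathcal G$ be finite. We may assume $0<T<\infty$: there is nothing to prove if $T=\infty$, and Lemma 3.1 applies to $\hat s$ with $\eta=0$ if $T=0$. Fix a minimizer $g^*$ of $\|\hat Z-g\|$ over $\mathcal G$, and set

$$u=\frac{\log(|\mathcal G|/\delta)}{n},\qquad r=\sqrt{1-e^{-u}}.$$

Consider any $g\in\mathcal G$ with $\|\hat Z-g\|>\|\hat Z-g^*\|+Tr$. The pair

$$V=(\hat Z-g(X))^2/T^2,\qquad W=(\hat Z-g^*(X))^2/T^2$$

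satisfies the hypotheses of Lemma 3.2 with $a-b>r$. By (2), the event $\hat s=g$ forces $\sum_iV_i\le\sum_iW_i$. Therefore

$$\mathrm P[\hat s=g]\le(1-r^2)^n=\delta/|\mathcal G|.$$

Summing over these $g$ shows that, with probability at least $1-\delta$,

$$\|\hat Z-\hat s\|\le\|\hat Z-g^*\|+Tr.\tag{7}$$

On this event, Lemma 3.1 gives $\|s-\hat s\|\le A+Tr$.

It remains to compare this with (4). By the Cauchy–Schwarz inequality,

$$r^2=\int_0^ue^{-x}\,dx\le\Big(u\int_0^\infty e^{-2x}\,dx\Big)^{1/2}=\sqrt{u/2}.$$

Thus $(Tr)^2$ is at most the middle term under the square root in (4), and the other two terms there are nonnegative. We have proved the following.

**Theorem 3.3** (Approximation error for ES). *For a given $\hat q$ and a finite hypothesis space $\mathcal G$, with probability at least $1-\delta$,*

$$\|s-\hat s\|\le\inf_{g\in\mathcal G}\|q-g\|+2\epsilon^{-1}\|q-\hat q\|+\epsilon^{-1}\|(Y-q)^+\|+T\sqrt{1-(\delta/|\mathcal G|)^{1/n}}.\tag{8}$$

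*In particular, for every $n\ge1$ and $\delta\in(0,1)$, the bound (4) holds with probability at least $1-\delta$.*

Since $1-e^{-u}\le u$, the last term of (8) is also at most $T\sqrt{\log(|\mathcal G|/\delta)/n}$.

#### A. Bounds for infinite hypothesis spaces

The proof of the main theorem is complete. Lemma 3.1 also yields its companion, Theorem 3.10 of Nguyen (2020). Here we use the classical Rademacher method, with a single application of McDiarmid's inequality. As usual, we assume that the minimizer in (2) exists and that the suprema below are measurable.

**Theorem 3.4.** *Let $\hat q$ be given. Suppose that $|Y|$, $|\hat q|$ and all $|g|$, $g\in\mathcal G$, are bounded by $B>0$. Put $K=(2+\epsilon^{-1})B$. With probability at least $1-\delta$,*

$$\|s-\hat s\|\le A+\sqrt{8K\hat{\mathcal R}+3K^2\sqrt{\frac{2\log(1/\delta)}n}}.\tag{9}$$

The original statement follows on increasing $\log(1/\delta)$ to $\log(4/\delta)$, and $2\epsilon^{-1}$ to $2(1+\epsilon^{-1})$ in $A$.

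*Proof.* Set $\Lambda=4B/\epsilon$ and $\gamma=K^2\sqrt{2\log(1/\delta)/n}$. We have

$$\hat Z=\max\{\hat q,\ \epsilon^{-1}Y-(\epsilon^{-1}-1)\hat q\}\in[-B,(2\epsilon^{-1}-1)B],$$

so $|\hat Z-g|\le\Lambda/2$ for all $g\in\mathcal G$. Fix $g_0\in\mathcal G$ with $\|\hat Z-g_0\|^2\le\inf_g\|\hat Z-g\|^2+\gamma$. The functions $\phi_g=(\hat Z-g)^2-(\hat Z-g_0)^2$ of $(X,Y)$ satisfy

$$|\phi_g-\phi_h|\le\Lambda|g-h|,\qquad|\phi_g|\le2B\Lambda.$$

Define

$$\Phi=\sup_{g\in\mathcal G}\Big[\mathrm E\phi_g-\frac1n\sum_{i=1}^n\phi_g(X_i,Y_i)\Big]-2\Lambda\hat{\mathcal R}.$$

By Lemma 5.2, $\mathrm E\Phi\le0$. Changing one observation moves each of the two terms of $\Phi$ by at most $4B\Lambda/n$. Since $(2+\epsilon^{-1})^2\ge8\epsilon^{-1}$, it moves $\Phi$ by at most $4K^2/n$. Theorem 5.1 then gives $\Phi\le2\gamma$ with probability at least $1-\delta$.

By (2), $\sum_i\phi_{\hat s}(X_i,Y_i)\le0$. On the event $\Phi\le2\gamma$ we thus have

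$$\|\hat Z-\hat s\|^2\le\|\hat Z-g_0\|^2+2\Lambda\hat{\mathcal R}+2\gamma\le\inf_{g\in\mathcal G}\|\hat Z-g\|^2+8K\hat{\mathcal R}+3\gamma.$$

Take square roots and apply Lemma 3.1 with $\eta=(8K\hat{\mathcal R}+3\gamma)^{1/2}$. □

## 4 Conclusion

Over a finite hypothesis space, the error bound for two-step ES learning follows from a chain of triangle inequalities and the four-corner inequality (6). No empirical process theory is needed, and the resulting bound (8) is smaller than (4). Like (4), it contains the term $\epsilon^{-1}\|(Y-q)^+\|$, which does not vanish as $n$ grows, so it does not assert consistency.

## 5 Appendix

### 5.1 Tools for Infinite Hypothesis Spaces

**Theorem 5.1** (McDiarmid 1989). *Let $\Phi$ be a measurable function of $n$ independent random variables, which changes by at most $c$ when any one of them is changed. Then, with probability at least $1-\delta$,*

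$$\Phi\le\mathrm E\Phi+c\sqrt{n\log(1/\delta)/2}.$$

The next lemma is the classical combination of symmetrization and contraction (Ledoux & Talagrand 1991, Mohri et al. 2018). We run the two standard arguments together.

**Lemma 5.2.** *Let $\mathcal G$ and $(\phi_g)_{g\in\mathcal G}$ be uniformly bounded families with $|\phi_g(x,y)-\phi_h(x,y)|\le\Lambda|g(x)-h(x)|$. Then*

$$\mathrm E\sup_{g\in\mathcal G}\sum_{i=1}^n\big(\mathrm E\phi_g-\phi_g(X_i,Y_i)\big)\le2\Lambda\,\mathrm E\sup_{g\in\mathcal G}\sum_{i=1}^nU_i\,g(X_i).$$

*Proof.* Let $\xi=(X,Y)$, let $\xi'=(X',Y')$ be an independent copy, and let $U$ be an independent uniform sign. For any bounded $F:\mathcal G\to\mathbb R$,

$$\begin{aligned}\mathrm E\sup_g\big[F(g)+\mathrm E\phi_g-\phi_g(\xi)\big]
&\le\mathrm E\sup_g\big[F(g)+\phi_g(\xi')-\phi_g(\xi)\big]\\
&=\tfrac12\mathrm E\sup_{g,h}\big[F(g)+F(h)+(\phi_g-\phi_h)(\xi')-(\phi_g-\phi_h)(\xi)\big]\\
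&\le\tfrac12\mathrm E\sup_{g,h}\big[F(g)+F(h)+\Lambda|g-h|(X')+\Lambda|g-h|(X)\big]\\
&\le\tfrac12\mathrm E\sup_{g,h}\big[F(g)+F(h)+2\Lambda|g-h|(X)\big]\\
&=\mathrm E\sup_g\big[F(g)+2\Lambda Ug(X)\big].\end{aligned}$$

The five steps use, in order, Jensen's inequality, the exchangeability of $\xi$ and $\xi'$, the Lipschitz hypothesis, the convexity of the supremum together with $X'\sim X$, and the symmetry between $g$ and $h$.

Apply this inequality for $i=1,\dots,n$ in turn, conditionally on the variables with other indices, taking for $F$ the sum of the other $n-1$ terms. Each application replaces $\mathrm E\phi_g-\phi_g(X_i,Y_i)$ by $2\Lambda U_ig(X_i)$. □

### 5.2 Training Both Steps on the Same Sample

**Example 5.3.** Let $X,Y$ be independent and uniform on $[0,1]$, and let $\epsilon=0.03$. Then

$$q=0.97,\qquad s=0.985,\qquad\epsilon^{-1}\|(Y-q)^+\|=\sqrt{\epsilon/3}=0.1.$$

Let $\mathcal G$ consist of the constants $1/2$ and $q$. Let $\hat q$ minimize $\sum_i\ell(Y_i,f(X_i))$ over the $[0,1]$-valued functions $f$ that equal $q$ outside a finite set. The loss $Y$ and these functions are bounded by $1$, and the conditional density equals $1$ on $[0,1]$. So Assumptions 1 and 2 of Nguyen (2020) hold.

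We have $\ell(y,v)\ge y$, with equality only at $v=y$, and the $X_i$ are almost surely distinct. Hence $\hat q(X_i)=Y_i$ for all $i$, while $\|q-\hat q\|=0$. The responses in (2) are then the $Y_i$, so $\hat s$ is the element of $\mathcal G$ nearest to their average. With probability tending to one, $\hat s=1/2$ and $\|s-\hat s\|=0.485$.

On the other hand, $T=1.47$ and $\hat{\mathcal R}\le n^{-1/2}$. For fixed $\delta$, the right sides of (4) and (9) therefore tend to $0.1$. Neither bound extends to arbitrary same-sample estimators.

A valid bound is obtained by measuring the VaR error on the sample. Write $\|h\|_n^2=\frac1n\sum_ih(X_i,Y_i)^2$.

**Proposition 5.4.** *Let $\mathcal G$ be finite, with $T_0=\max_{g\in\mathcal G}\|Z-g\|_\infty\in(0,\infty)$. However $\hat q$ depends on $\mathcal D_n$, with probability at least $1-\delta$,*

$$\|s-\hat s\|\le\inf_{g\in\mathcal G}\|q-g\|+2\epsilon^{-1}\|q-\hat q\|_n+\epsilon^{-1}\|(Y-q)^+\|+2T_0\sqrt{\frac{\log((|\mathcal G|+1)/\delta)}n}.$$

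*Proof.* Denote the last square root by $\rho$. For a fixed function $h$ with $\|h\|_\infty\le1$, each of the following events has probability at most $e^{-n\rho^2}=\delta/(|\mathcal G|+1)$.

- The event $\|h\|_n<\|h\|-\rho$. It is empty unless $\|h\|\ge\rho$, in which case Lemma 3.2 applies with $V=h^2$ and the constant $W=(\|h\|-\rho)^2$.
- The event $\|h\|_n>\|h\|+\rho$. It is null unless $\|h\|+\rho\le1$, in which case Lemma 3.2 applies with the constant $V=(\|h\|+\rho)^2$ and $W=h^2$.

Let $g_0$ minimize $\|Z-g\|$ over $\mathcal G$. Exclude the first event for every $h=(Z-g)/T_0$, $g\in\mathcal G$, and the second for $h=(Z-g_0)/T_0$. By (2) and (3), with probability at least $1-\delta$,

$$\begin{aligned}\|Z-\hat s\|&\le\|Z-\hat s\|_n+T_0\rho\\&\le\|Z-g_0\|_n+2\|Z-\hat Z\|_n+T_0\rho\\&\le\|Z-g_0\|+2\epsilon^{-1}\|q-\hat q\|_n+2T_0\rho.\end{aligned}$$

Lemma 3.1, applied with $q$ in place of $\hat q$, finishes the proof. □
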